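# Ballooning Bandits on Arbitrary Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with graph feedback in which new arms keep arriving and regret is measured against the best arm present. Qi et al. (2024) showed that side observations help in this setting when arms with close means are connected. We determine how much they help on an arbitrary graph.

For every feedback graph with self-loops, every arrival schedule, and every bound $L\ge3$ on the number of values taken by the best mean, we characterize the minimax regret up to a factor $O(\log^4 (KT))$. Here $K$ is the number of arms and $T$ is the horizon. One algorithm attains this regret in all cases, without knowing $L$ or the future arrivals. If the graph is undirected, the algorithm does not need to be shown the graph either.

With one arrival per round, we also obtain an exact criterion for learnability. Sublinear regret is possible if and only if, for every $\eta>0$, the first $(1-\eta)t$ arms are dominated by $o(t)$ of the first $t$ arms.

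## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses an arm and sees a random reward. Classical algorithms try every arm at least once. This is too expensive when the options grow as fast as the rounds, as with answers on a Q&A site or reviews of a product. Ghalme et al. (2021) called this the *ballooning* bandit problem. They showed that regret is linear without assumptions on when the best arm arrives.

Side observations offer a way out. In a feedback graph, pulling an arm also reveals the rewards of its neighbors, so an arm can be evaluated without being pulled. Qi et al. (2024) brought this idea to ballooning bandits. Their graph joins two arms exactly when their means differ by less than $\epsilon$, and the means are i.i.d. Their analysis depends on both assumptions.

This leaves the general question open. *Which side observations make a growing set of arms learnable, and at what regret?*

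Growth raises three difficulties.

- The learner must decide when to examine a new arm. Waiting may miss a better arm, but it lets many arms be examined together, possibly through an informative arm that has not arrived yet.
- The price of exploring through an old arm rises whenever a better arm arrives.
- If the graph is hidden, learning it by pulling every arm takes the whole horizon.

Our contributions are the following.

1. **The minimax regret of every growing graph.** We define a complexity through fractional covering programs on blocks of consecutive arrivals. It equals the minimax regret up to $O(\log^4(KT))$, for each graph and each schedule (Theorem 5.1). The lower bound holds even for learners that know the whole future graph.

2. **One algorithm for all graphs.** Patient-Sweep attains the upper bound with only $K$ and $T$ as inputs. On undirected graphs it uses only the observations produced by its own pulls. Thus knowledge of the graph, of the future arrivals and of $L$ is worth at most a polylogarithmic factor.

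3. **Explicit rates.** Let the undirected graph have independence number at most $\alpha$ and domination number at most $\gamma$ at all times. With arbitrary means, the worst-case rates are $\tilde\Theta(\alpha^{1/3}T^{2/3})$ and $\tilde\Theta(\gamma^{1/4}T^{3/4})$, respectively. With i.i.d. means from any distribution on $[0,1]$, the same algorithm has regret $\tilde O(\min\{\sqrt{\alpha T},\gamma^{1/3}T^{2/3}\})$.

4. **A criterion for learnability.** With one arrival per round, we give a necessary and sufficient condition for $o(T)$ regret, with no logarithmic slack (Theorem 5.6).

## 2 Related Works

Mannor and Shamir (2011) introduced feedback graphs, and Caron et al. (2012) studied them with stochastic rewards. For a known graph, Buccapatnam et al. (2014) explored through a covering program. Marinov et al. (2022) weighted this program by clipped gaps, and our covering costs follow theirs. Chen et al. (2021) used the dual packing program for lower bounds.

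The closest result in spirit is due to Kocák and Carpentier (2023). They characterized the adversarial minimax regret of every known graph up to logarithms. When all arms are present from the start, our complexity is a close relative of theirs. All of these works fix the set of arms.

For hidden graphs, Cohen et al. (2016) and Lykouris et al. (2020) obtained bounds in terms of the independence number. Carpentier and Valko (2016) used symmetry to find influential nodes by sampling other nodes, and Sen and Muralidhara (2010) computed set covers from few queries. Our exploration routine adapts the LearnOrCover method of Gupta, Kehne and Levin (2021) for random-order set cover.

For arriving arms without side observations, Zheng et al. (2026) obtain $O(\sqrt{KT\log K})$ regret under conditions on how the gaps evolve. Qi et al. (2025) continue the study of similarity graphs. With the graph given, they obtain $\tilde O(\sqrt T)$ regret for Gaussian and uniform means. With the graph hidden, their bound for arbitrary means contains the inverse square of the smallest distance between two means. We know of no earlier characterization for arriving arms on general graphs.

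Our bounds in terms of $\alpha$ have the shapes familiar from non-stationary bandits (Besbes et al., 2014; Auer et al., 2019; Wei and Luo, 2021). From Auer et al. we borrow the idea of checking more often as more changes are detected. Falling back on the largest lower confidence bound comes from the C-UCB algorithm of Qi et al. (2024).

## 3 Problem Formulation

### 3.1 Graph Feedback

There are $K\ge2$ arms and $T\ge4$ rounds. The reward vectors $X_t\in[0,1]^K$ are i.i.d. over rounds, with an unknown mean vector $\mu$.

A directed graph $G$ on $[K]$ has a self-loop at every arm. Let $N_u$ be the set of arms observed by pulling $u$, and let $N_v^-=\{u:v\in N_u\}$. The graph is *undirected* if $N_v^-=N_v$ for all $v$. A set $D$ *dominates* $S$ if $S\subseteq\bigcup_{u\in D}N_u$.

We write $\gamma(\cdot)$ and $\alpha(\cdot)$ for the domination and independence numbers. For a vector $x$, we write $x(S)=\sum_{i\in S}x(i)$. Throughout,
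$$\Lambda=\ln(2KT^2),$$
and $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$.

### 3.2 Ballooning Bandit Setting

Arm $i$ arrives at round $\tau_i$, where $1=\tau_1\le\dots\le\tau_K\le T$. We assume $\tau_2\le2$, which only excludes an opening stretch with a single arm. Let $V_t=\{i:\tau_i\le t\}$. The case $\tau_i=i$ and $K=T$ is the setting of Qi et al. (2024).

At round $t$ the learner sees $V_t$ and pulls an arm $i_t\in V_t$. It then observes the pairs $(j,X_t(j))$ for $j\in N_{i_t}\cap V_t$. With $\mu_t^*=\max_{i\in V_t}\mu(i)$, the regret of a policy $\pi$ is
$$R_T^\pi=\mathbb E\sum_{t=1}^T\big(\mu_t^*-\mu(i_t)\big).$$

Every policy knows $K$ and $T$. We distinguish three levels of further knowledge.

- A *blind* policy is told nothing more.
- An *informed* policy is shown the induced graph $G[V_t]$ at round $t$.
- A *clairvoyant* policy knows $G$ and all arrival times from the start.

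Let $L(\mu)$ be the number of distinct values among $\mu_1^*,\dots,\mu_T^*$. For fixed $G$, $\tau$ and $T$, define
$$R^*_L=\inf_{\pi\text{ clairvoyant}}\ \sup_{\text{instances with }L(\mu)\le L}R_T^\pi .$$
The choice $L=T$ places no restriction on the means.

## 4 Stationary Environments

This section prepares two tools for a fixed set of arms: the cost of observing the set once, and a way to pay roughly that cost without seeing the graph.

**Covering cost.** Let $S\subseteq H\subseteq[K]$, and let $c:H\to(0,\infty)$ assign prices. Define
$$
\begin{aligned}
\Gamma(S,H,c)&=\min\Big\{\sum_{u\in H}c(u)x(u):\ x\ge0,\ \ x(N_v^-\cap H)\ge1\ \ \forall v\in S\Big\}\\
&=\max\big\{y(S):\ y\ge0,\ \ y(N_u\cap S)\le c(u)\ \ \forall u\in H\big\}.
\end{aligned}\tag{1}
$$
The two expressions agree by linear programming duality. The self-loops make the value finite.

**Sweeps.** A *sweep* has a fixed set $H$ of available arms and weights $w(u)$, $u\in H$, all initially $1$. It proceeds in steps of one round each.

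> **Algorithm 1: One step of a sweep**
>
> **Input:** a nonempty set $U\subseteq H$ of pending arms, rates $r:H\to(0,1]$, and a default arm.
>
> Toss a fair coin.
>
> - **Heads.** Pull a uniformly random $v\in U$. Multiply $w(u)$ by $1+r(u)$ for every $u\in N_v^-\cap H$.
> - **Tails.** Draw $u\in H$ with probability proportional to $w(u)$. Pull $u$ with probability $r(u)$, and otherwise pull the default arm.

The inputs may depend on the past, and other pulls may occur between steps. We require only that each pending set is contained in the previous one and omits the arms observed in the previous step.

An informed policy can always run a sweep. On an undirected graph a blind policy can too, because pulling $v$ displays $N_v^-\cap H$.

**Proposition 4.1.** Fix $S\subseteq H$, prices $c$, and $\kappa>0$. Call a step *regular* if, at that step and all earlier ones, $U\subseteq S$ and $r(u)\ge\kappa/c(u)$ for all $u\in H$. The expected number of regular steps is at most $6\Lambda\,\Gamma(S,H,c)/\kappa$.

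**Proof sketch.** The weights learn to cover a random pending arm almost as well as an optimal solution of (1) does. The fractions of pending arms covered in successive steps sum to at most $1+\ln K$, so this cannot continue for long. Appendix B gives the proof.

## 5 Ballooning Environments

Fix a mean vector $\mu$, a block length $W\in\{2,4,8,\dots\}$ and an accuracy $\Delta\in\{1,\frac12,\frac14,\dots\}$. For each $k\ge1$ with $(k+1)W\le T$, let
$$B_k=V_{kW}\setminus V_{(k-1)W},\qquad \theta_k=\mu^*_{kW},\qquad S_k=\{i\in B_k:\mu(i)\ge\theta_k-3\Delta\}.$$
The set $S_k$ holds the competitive arms of the $k$-th block. We allow one further block to pass before they must be examined, and we set the prices
$$c_k(u)=\begin{cases}\Delta+\theta_k-\mu(u),&u\in V_{kW},\\ 1,&u\in V_{(k+1)W}\setminus V_{kW}.\end{cases}$$
These prices lie in $[\Delta,2]$. Define
$$\Gamma_k=\Gamma(S_k,V_{(k+1)W},c_k),\qquad a_k=\min\Big\{W\Delta,\frac{\Gamma_k}{\Delta^2}\Big\},\qquad A(W,\Delta)=\sum_k a_k .$$
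The complexity of the instance and the complexity of the growing graph are
$$\Phi_L(\mu)=\sup_{W,\Delta}\ \min\{W,\ LW\Delta,\ A(W,\Delta)\},\qquad \Phi_L^*=\sup_{\mu:\,L(\mu)\le L}\Phi_L(\mu).$$

To interpret this, note that in block $k$ the learner either pays about $\Gamma_k/\Delta^2$ to examine $S_k$, or risks losing $\Delta$ for $W$ rounds. The best mean can rise by $\Delta$ at most $\min\{L,1/\Delta\}$ times. This caps the total risk at $\min\{LW\Delta,W\}$.

**Theorem 5.1 (Main theorem).** For every graph, every arrival schedule and every integer $L\ge3$,
$$2^{-15}\,\Phi_L^*\ \le\ R_L^*\ \le\ 10^4\Lambda^4\,\Phi_L^* .$$
A single informed policy attains the upper bound for all graphs, schedules and $L$. On undirected graphs this policy is blind.

The two inequalities follow from Theorems 5.2 and 5.3.

### 5.1 Lower Bounds

**Theorem 5.2.** If $L\ge3$ and $L(\mu)\le L$, then $R_L^*\ge2^{-15}\Phi_L(\mu)$.

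*Proof.* Fix $W$, $\Delta$ and a clairvoyant policy, and assume $A(W,\Delta)>0$. Discard the indices with $S_k=\emptyset$. Call $k$ *light* if $\Gamma_k<10\Delta$, and *heavy* otherwise.

Split the indices by type and by parity. One of the four classes, $\mathcal K$, has weight $A'=\sum_{k\in\mathcal K}a_k\ge A(W,\Delta)/4$. Put $F=\min\{W,LW\Delta,A'\}$. It suffices to construct a random instance whose best mean takes at most $L$ values and whose expected regret is at least $F/5120$.

All rewards below are independent Bernoulli variables. Arms not mentioned have mean $0$. The quantities $S_k,\theta_k,c_k,\Gamma_k$ always refer to the original $\mu$.

**Case 1: the class is light.** Write $\mathcal K=\{k_1<\dots<k_n\}$ and set
$$m=\min\{L-1,n\},\qquad p=\lfloor n/m\rfloor,\qquad b=pW,\qquad \eta=\tfrac1{16}\min\{b^{-1/2},m^{-1}\}.$$
For $j\le m$, let $s_j=k_{(j-1)p+1}W$. The indices share a parity, so $s_{j+1}\ge s_j+2b$ and $s_m+b\le T$.

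Choose an arm $z_j\ne1$ that arrives in $(s_j-W,s_j]$. In the first block this is possible because $\tau_2\le2$. Give arm $1$ mean $1/2$. Give $z_j$ the largest mean among $1,z_1,\dots,z_{j-1}$, plus $\sigma_j\eta$, where the $\sigma_j$ are independent uniform signs. These means lie in $[1/4,3/4]$, and the best mean takes at most $m+1\le L$ values.

Condition on $\sigma_1,\dots,\sigma_{j-1}$. By round $s_j+b$, arm $z_{j+1}$ has not arrived and $z_j$ has been observed at most $2b$ times. By Lemma A.2, the histories under the two values of $\sigma_j$ have divergence at most $48b\eta^2\le1/2$. Their total variation distance is therefore at most $1/2$.

If $\sigma_j=1$, every arm other than $z_j$ loses at least $\eta$ during $(s_j,s_j+b]$. If $\sigma_j=-1$, then $z_j$ loses $\eta$. Each of these rounds thus has expected regret at least $\eta/4$, and the total is at least $\min\{m\sqrt b,b\}/64$.

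Now $F\le W\le b$. Also $F\le\min\{L,n\}W\Delta\le2mW\Delta$ and $F\le10n/\Delta$. Since $n\le 2mp$, these give $F^2\le20mnW\le40m^2b$. The regret is therefore at least $F/448$.

**Case 2: the class is heavy.** We collect the blocks into groups and hide at most one good arm in each group.

*Grouping.* Let $M=\min\{L,1/\Delta\}$. The rounded levels $\Delta\lfloor\theta_k/\Delta\rfloor$ are nondecreasing in $k$ and take at most $2M$ values. Within each level, cut the indices of $\mathcal K$ greedily into consecutive groups of weight $\sum a_k\le W\Delta$.

Two successive groups of one level together weigh more than $W\Delta$. Hence there are at most $2M+2A'/(W\Delta)$ groups. Let $m=\min\{\lfloor(L-1)/2\rfloor,1/\Delta\}$, so that $m\ge M/4$. Keep the $m$ heaviest groups, or all groups if there are fewer.

Number the kept groups $g=1,2,\dots$ in time order. Let $A_g$ be the weight of group $g$ and $\vartheta_g$ its rounded level. Then
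$$\sum_gA_g\ \ge\ A'\cdot\frac{M/4}{2M+2A'/(W\Delta)}\ \ge\ \frac{\min\{A',MW\Delta\}}{16}=\frac F{16}.\tag{2}$$
If $k'\le k$ belong to groups $g'\le g$ and $u\in S_{k'}$, then
$$c_k(u)\le4\Delta+\theta_k-\theta_{k'}\le5\Delta+\vartheta_g-\vartheta_{g'}.\tag{3}$$

*The instance.* Set $\eta=\Delta/12$ and $h_g=\frac14+\frac14\vartheta_g+3(g-1)\eta$. Let $z_g$ be an earliest arm of $\bigcup_{k\in g}S_k$. Give $z_g$ mean $h_g+\eta$, and give the other arms of this union mean $h_g$.

For $k\in g$, take an optimal dual solution in (1) for $\Gamma_k$, and set it to zero on $N_{z_g}$. Call the result $y_k$. By (3), the mass removed is at most $c_k(z_g)\le5\Delta$. So $y_k(S_k)\ge\Gamma_k/2$.

Treat the groups independently as follows. With probability $1/2$, leave group $g$ unchanged. Otherwise draw $k\in g$ with probability $a_k/A_g$, draw $v\in S_k$ with probability proportional to $y_k(v)$, and raise the mean of $v$ to $h_g+2\eta$.

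All nonzero means lie in $[1/4,3/4]$. The best mean takes only the values $0$, $h_g+\eta$ and $h_g+2\eta$. There are at most $1+2m\le L$ of these.

*The regret of one group.* The periods $I_k=((k-1)W,(k+1)W]$, $k\in\mathcal K$, are disjoint. The arms of later groups arrive after the last period of group $g$. Condition on the choices made for earlier groups. Let $\mathbb P_0$ be the law when group $g$ is unchanged, and $\mathbb P_v$ the law when $v$ is raised. Let $\rho_k$ be the expected regret during $I_k$ under $\mathbb P_0$.

Under $\mathbb P_0$, consider a round of $I_k$ in which $z_g$ is present. We claim that every available arm $u\ne z_g$ has gap at least $c_k(u)/60$.

- If $u$ is an arm of a kept group $g'\le g$, its gap is at least $\eta+(\vartheta_g-\vartheta_{g'})/4$, and (3) applies.
- Otherwise its gap is at least $1/4$, while $c_k(u)\le2$.

Let $O(v)$ count the observations of $v$ up to round $(k+1)W$. Arms in the support of $y_k$ arrive during $I_k$, no earlier than $z_g$, and are not observed by $z_g$. The dual constraints and the claim therefore give
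$$\sum_vy_k(v)\,\mathbb E_0O(v)\le60\rho_k .$$
Draw $v$ proportionally to $y_k$. By Lemma A.2, the average divergence between $\mathbb P_0$ and $\mathbb P_v$ up to round $(k+1)W$ is at most
$$24\eta^2\cdot\frac{120\rho_k}{\Gamma_k}=\frac{20\Delta^2\rho_k}{\Gamma_k}\le\frac{20\rho_k}{a_k}.$$

Suppose $\rho_k\le a_k/160$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Let $E$ be the event that $z_g$ is pulled at least $W/2$ times in $(kW,(k+1)W]$. Then $\mathbb P_0(E^c)\le2\rho_k/(\eta W)\le1/4$, so the average of $\mathbb P_v(E)$ is at least $1/2$.

Under $\mathbb P_v$, each of those pulls loses $\eta$. Hence, given that the raised arm lies in $S_k$, the expected regret during $I_k$ is at least $W\Delta/48$.

Since $A_g\le W\Delta$, the expected regret in the periods of group $g$ is at least
$$\frac12\sum_{k\in g}\rho_k+\frac12\sum_{k\in g:\ \rho_k\le a_k/160}\frac{a_k}{A_g}\cdot\frac{W\Delta}{48}\ \ge\ \frac{A_g}{320}.$$
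Summing over $g$ and using (2) gives $F/5120$. ∎

### 5.2 Patient-Sweep

The algorithm lets new arms wait and then examines them in blocks. The wait grows with the amount already spent on exploration. It shrinks with the number of changes in the best mean that the data have proved. Four quantities implement this.

**Confidence bounds.** Let $O_t(i)$ be the number of observations of $i$ before round $t$. Let $\bar\mu_n(i)$ be the average of its first $n$ observations. Set
$$\mathrm{LCB}_t(i)=0\vee\max_{1\le n\le O_t(i)}\Big(\bar\mu_n(i)-\sqrt{\tfrac{\Lambda}{2n}}\Big),\qquad \mathrm{UCB}_t(i)=1\wedge\min_{1\le n\le O_t(i)}\Big(\bar\mu_n(i)+\sqrt{\tfrac{\Lambda}{2n}}\Big).$$
The *width* $d_t(i)$ is $\min\{1,\sqrt{2\Lambda/O_t(i)}\}$, rounded up to a power of two. An unobserved arm has bounds $0$ and $1$, and width $1$. In all cases $\mathrm{UCB}_t(i)-\mathrm{LCB}_t(i)\le d_t(i)$.

Let $\lambda_t=\max_{i\in V_t}\mathrm{LCB}_t(i)$, which is nondecreasing in $t$. The *leader* is an arm attaining this maximum.

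**Proved changes.** For $s\le t$, the interval
$$J_{t,s}=\Big[\max_{i\in V_s}\mathrm{LCB}_t(i),\ \max_{i\in V_s}\mathrm{UCB}_t(i)\Big]$$
is a confidence interval for $\mu_s^*$. Let $\hat L_t\ge1$ be the largest number of pairwise disjoint intervals among $J_{t,1},\dots,J_{t,t}$.

**Block length.** Let $W_t(i)$ be the largest $W\in\{2,4,\dots\}$ with $(\lceil\tau_i/W\rceil+1)W<t$, or $0$ if there is none.

**Spending.** Each round receives an accuracy $\Delta_t$, chosen below. Let $Q_t=1+\Lambda^{-2}\sum_{s<t}\Delta_s$.

> **Algorithm 2: Patient-Sweep**
>
> For $t=1,\dots,T$:
>
> 1. Mark the new arms *active*. Permanently *eliminate* every active arm with $\lambda_t-\mathrm{LCB}_t(i)>2d_t(i)$.
> 2. Call an active arm *due* if $W_t(i)\min\{1,\hat L_td_t(i)\}\ge Q_t$.
> 3. If no arm is due, set $\Delta_t=0$ and pull the leader.
> 4. Otherwise take a due arm $i$ with the fewest observations. Set $W=W_t(i)$, $k=\lceil\tau_i/W\rceil$, $o=O_t(i)$ and $\Delta_t=d_t(i)$. Run one step of the sweep labeled $(W,k,o)$, with the leader as default arm and
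> $$H=V_{(k+1)W},\qquad U=\{v\in B_k:\ v\text{ active},\ O_t(v)\le o\},\qquad r(u)=\frac{\Delta_t}{\Delta_t+\lambda_t-\mathrm{LCB}_t(u)}.$$

Each label has its own weights. Eliminated arms may still be pulled for the observations they provide.

### 5.3 Regret Analysis

**Theorem 5.3.** For every graph, schedule and instance, the regret of Patient-Sweep satisfies
$$R_T^\pi\le10^4\Lambda^4\,\Phi_{L(\mu)}(\mu).$$

**Proof sketch.** The regret of a round splits into $\lambda_t-\mu(i_t)$ and $\mu_t^*-\lambda_t$. The rates $r$ keep the first part at $O(\Delta_t)$ in expectation.

The second part is large only while a better arm is waiting. Every two such waits prove one more change, which shortens the later waits. The resulting harmonic sum is $O(\Lambda^2+\sum_t\Delta_t)$.

Finally, once $Q_t$ exceeds $\Phi=\Phi_{L(\mu)}(\mu)$, the algorithm only uses pairs $(W,\Delta)$ with $A(W,\Delta)\le\Phi$. Proposition 4.1 then bounds $\sum_t\Delta_t$. Appendix C gives the proof.

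The next two corollaries are proved in Appendix D.

**Corollary 5.4.** Let $G$ be undirected, with $\alpha(G)\le\alpha$ and $\gamma(G[V_t])\le\gamma$ for all $t$. With $L=L(\mu)$, the blind policy Patient-Sweep has regret
$$\tilde O\Big(\min\big\{\sqrt{\alpha LT},\ \ \alpha^{1/3}T^{2/3},\ \ (\gamma L)^{1/3}T^{2/3},\ \ \gamma^{1/4}T^{3/4}\big\}\Big).$$
If the means are i.i.d. from any distribution on $[0,1]$, the expected regret is $\tilde O(\min\{\sqrt{\alpha T},\gamma^{1/3}T^{2/3}\})$. Here the graph may depend on the means, provided the bounds $\alpha$ and $\gamma$ hold almost surely.

**Corollary 5.5 (Similar arms).** Let $G$ be undirected and contain every edge with $|\mu(i)-\mu(j)|<\epsilon$. Its other edges are arbitrary. Then the regret of Patient-Sweep is
$$\tilde O\big(\min\{\sqrt{L(\mu)T},\,T^{2/3}\}+\sqrt{T/\epsilon}\big).$$

Theorem 5.2 lets the means vary freely on a fixed graph. It therefore makes no claim about learners who are promised that the graph encodes similarity.

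**Remark.** Blind policies cannot match Theorem 5.1 on all directed graphs. Let $K=4T$ arms arrive at round $1$. One random arm observes every arm, and the rest observe only themselves. Another random arm always pays $1$, and the rest pay $0$. A blind policy misses both special arms with probability at least $1/2$, so its regret is linear. Yet $\Gamma_1\le2$ and all later blocks are empty, so $\Phi^*_L=O(T^{2/3})$.

### 5.4 Sublinear Regret

Let $G$ be a graph with self-loops on $\{1,2,\dots\}$, and let arm $t$ arrive at round $t$. For $\eta\in(0,1)$, let $D_\eta(t)$ be the least number of arms in $[t]$ that dominate the first $\lfloor(1-\eta)t\rfloor$ arms.

**Theorem 5.6.** The following are equivalent.

1. $D_\eta(t)=o(t)$ for every $\eta\in(0,1)$.
2. The minimax regret over arbitrary means is $o(T)$.
3. $R_3^*=o(T)$.

A single informed policy has worst-case regret $o(T)$ on every graph satisfying these conditions. On undirected graphs it is blind.

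**Proof sketch.** Necessity follows from Theorem 5.2 with $\Delta=1$. Sufficiency needs a separate policy, because the factor $\Lambda^4$ cannot be afforded. That policy observes each arm a constant number of times through sweeps. It then tests a small fraction of the arms directly. Appendix E gives the proof.

## 6 Examples

We evaluate Theorem 5.1 on three graphs. In each case $\tau_i=i$, $L\ge3$ and $1\le q\le T/64$.

| Graph | Minimax regret, up to logarithms |
|---|---|
| Cliques: $i\sim j$ if $i\equiv j \pmod q$ | $\min\{\sqrt{qLT},\ q^{1/3}T^{2/3}\}$ |
| Stars: arm $i>q$ is joined to the hub in $[q]$ congruent to $i$ modulo $q$ | $\min\{(qL)^{1/3}T^{2/3},\ q^{1/4}T^{3/4}\}$ |
| Band: $i\sim j$ if $\lvert i-j\rvert\le h$, where $1\le h\le T^{2/3}$ | $T/\sqrt h$ |

The first two rows show that all four rates in the first bound of Corollary 5.4 are attained.

The third row shows that independence and domination numbers do not determine the regret. For a band both numbers are of order $T/h$, as they are for about $T/h$ cliques. With arbitrary means, the band has regret $T/h^{1/2}$ and the cliques have regret $T/h^{1/3}$. Appendix D contains the calculations.

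## 7 Conclusion

We characterized the minimax regret of stochastic bandits with arriving arms on every feedback graph with self-loops, up to a factor $O(\log^4(KT))$. For one arrival per round, we also determined exactly which graphs allow sublinear regret. On undirected graphs, neither result requires access to the graph. The exact logarithmic factors remain open, as do the extensions to random edges and to arms that leave.

## Appendix A: Facts and Lemmas

**Lemma A.1 (Hoeffding).** The average of $n$ i.i.d. variables in $[0,1]$ differs from their mean by more than $x$ with probability at most $2e^{-2nx^2}$.

The pull at round $t$ is chosen before $X_t$ is drawn. So the lemma applies to the successive observations of each arm.

**Lemma A.2.** Consider two instances with independent Bernoulli rewards, on the same graph and schedule. Suppose that within $V_t$ they differ only at arm $v$, whose means are $a,b\in[1/4,3/4]$. For any policy, the laws of the history up to round $t$ satisfy
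$$\mathrm{KL}\le6(a-b)^2\,\mathbb E_a[\text{number of observations of }v],\qquad \mathrm{TV}\le\sqrt{\mathrm{KL}/2}.$$

This combines the chain rule, the bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$, and Pinsker's inequality.

**Lemma A.3 (Median Elimination; Even-Dar et al., 2006).** Given $m$ arms with rewards in $[0,1]$, there is a procedure that uses $O(m\eta^{-2}\ln(2/\eta))$ pulls and returns an arm within $\eta$ of the best with probability at least $1-\eta$.

**Lemma A.4.** If $W=W_t(i)>0$ and $k=\lceil\tau_i/W\rceil$, then $(k+1)W<t\le(k+3)W$. If $t-\tau_i\ge4$, then $W_t(i)>(t-\tau_i)/4$.

*Proof.* Maximality of $W$ gives $t\le(\lceil k/2\rceil+1)2W\le(k+3)W$. Since $\tau_i>(k-1)W$, this implies $t-\tau_i<4W$. If $t-\tau_i\ge4$, the length $2$ qualifies, so $W_t(i)>0$. ∎

## Appendix B: Proof of Proposition 4.1

Assume $S\neq\emptyset$, since otherwise no step is regular. Let $x$ be optimal in (1), write $\Gamma=\Gamma(S,H,c)$, and let $p^*(u)=c(u)x(u)/\Gamma$. This is a probability vector.

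All sums over $t$ run over the regular steps. These form an initial segment of the sweep, and regularity is known before the step is taken. Write $\mathbb E_t$ for expectation given the past.

Let $p_t$ be the normalized weights before step $t$. Let $g_t(u)=r_t(u)$ if the weight of $u$ is updated in that step, and $g_t(u)=0$ otherwise. The step multiplies the total weight by $1+\langle p_t,g_t\rangle$. Also $\ln(1+g)\ge g\ln2$ on $[0,1]$. So the weights after the last regular step satisfy
$$\ln2\sum_t\langle p^*,g_t\rangle\le\sum_up^*(u)\ln w(u)\le\ln\sum_uw(u)\le\ln K+\sum_t\langle p_t,g_t\rangle.\tag{4}$$

We have
$$\mathbb E_t\,g_t(u)=\frac{r_t(u)\,|N_u\cap U_t|}{2|U_t|}.$$
Regularity and the feasibility of $x$ give
$$\mathbb E_t\langle p^*,g_t\rangle\ge\frac{\kappa}{2\Gamma|U_t|}\sum_{v\in U_t}x(N_v^-\cap H)\ge\frac\kappa{2\Gamma}.$$

Let $f_t$ be the fraction of $U_t$ observed in step $t$. The tails outcome alone shows that $\mathbb E_tf_t\ge\mathbb E_t\langle p_t,g_t\rangle$.

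If a step observes $j$ of $n$ pending arms, then $f_t\le\frac1n+\dots+\frac1{n-j+1}$. Those arms are never pending again, so $\sum_tf_t\le1+\ln K$.

Taking expectations in (4), the expected number of regular steps is at most
$$\frac{2\Gamma(1+2\ln K)}{\kappa\ln2}\le\frac{6\Lambda\Gamma}{\kappa}.\qquad∎$$

## Appendix C: Proof of Theorem 5.3

Write $L=L(\mu)$ and $\Phi=\Phi_L(\mu)$. The choice $W=2$, $\Delta=1$ has $a_1\ge1$, so $\Phi\ge1$.

Let $\mathcal E_t$ be the event that $\mathrm{LCB}_t(i)\le\mu(i)\le\mathrm{UCB}_t(i)$ for all $i$. It is determined before round $t$, and these events decrease in $t$. Lemma A.1 and a union bound give $\mathbb P(\mathcal E_T^c)\le1/T$.

Call round $t$ *good* if $\mathcal E_t$ holds. The other rounds contribute at most $1$ to the expected regret. In a good round $\mu_s^*\in J_{t,s}$ for all $s\le t$, so $\hat L_t\le L$. Define
$$Y=\sum_{t\text{ good}}\Delta_t,\qquad Q=1+Y/\Lambda^2 .$$
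Then $Q_t\le Q$ in every good round.

**Step 1: Active and eliminated arms.** In a good round, after line 1 of the algorithm,
$$i\text{ active}:\qquad \lambda_t-\mathrm{LCB}_t(i)\le2d_t(i),\qquad \mathrm{UCB}_t(i)\le\lambda_t+d_t(i);\tag{5}$$
$$i\text{ eliminated}:\qquad \lambda_t-\mathrm{LCB}_t(i)\le2(\lambda_t-\mu(i)),\qquad \mathrm{UCB}_t(i)\le\lambda_t.\tag{6}$$
Statement (5) follows from the definitions.

For (6), let $s$ be the round of elimination. Then $\lambda_s-\mathrm{LCB}_s(i)>2(\mathrm{UCB}_s(i)-\mathrm{LCB}_s(i))$. Hence $\mathrm{UCB}_s(i)\le\lambda_s$ and $2\mu(i)\le\lambda_s+\mathrm{LCB}_s(i)$. Both inequalities persist, because $\lambda$ and LCB never decrease and UCB never increases.

**Step 2: The length of a sweep.** Suppose round $t$ runs the sweep $(W,k,o)$. Its accuracy $\Delta=\Delta_t$ is determined by $o$.

Every $u\in V_{kW}$ has $W_t(u)\ge W$. If such an arm were active with fewer than $o$ observations, it would be due, contradicting the choice in line 4. So all active arms of $V_{kW}$ have at least $o$ observations, and width at most $\Delta$.

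In particular, the pending arms have exactly $o$ observations. An arm leaves $U$ forever once it is observed, and no arm ever enters $U$. The requirements of a sweep are therefore met.

Now suppose the round is good. By (5) and (6), $\theta_k\le\lambda_t+\Delta$. For $v\in U$, (5) gives $\mu(v)\ge\lambda_t-2\Delta$. Since $U$ is nonempty, it follows that
$$U\subseteq S_k\qquad\text{and}\qquad\lambda_t\le\theta_k+2\Delta .$$
The denominator $\Delta+\lambda_t-\mathrm{LCB}_t(u)$ of $r(u)$ is then at most

- $3\Delta$, for active $u\in V_{kW}$;
- $5\Delta+2(\theta_k-\mu(u))$, for eliminated $u\in V_{kW}$;
- $2$, for the remaining $u\in H$.

In each case it is at most $5c_k(u)$. So every step taken in a good round is regular for $S_k$, $c_k$ and $\kappa=\Delta/5$. By Proposition 4.1, the sweep takes at most $30\Lambda\Gamma_k/\Delta$ good rounds in expectation.

**Step 3: Total exploration.** Fix $W$, $k$ and $\Delta$. A count $o$ with width $\Delta$ satisfies $o<8\Lambda/\Delta^2$. So there are at most $9\Lambda/\Delta^2$ sweeps with these parameters. By Lemma A.4, they occupy at most $2W$ rounds in total. Their expected contribution to $Y$ is at most
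$$\min\{2W\Delta,\ 270\Lambda^2\Gamma_k/\Delta^2\}\le270\Lambda^2a_k .$$

Rounds with $Q_t\le\Phi$ contribute at most $\Lambda^2(\Phi-1)+1\le\Lambda^2\Phi$ to $Y$.

In a good round with $Q_t>\Phi$, any pair $(W,\Delta)$ in use satisfies $\min\{W,LW\Delta\}\ge Q_t>\Phi$. By the definition of $\Phi$, this pair belongs to the deterministic set of pairs with $A(W,\Delta)\le\Phi$.

Only values $W\le T$ and $\Delta\ge T^{-1/2}$ occur, which leaves at most $\Lambda^2$ pairs. Summing over them gives
$$\mathbb EY\le\Lambda^2\Phi+270\Lambda^4\Phi\le271\Lambda^4\Phi.\tag{7}$$

**Step 4: The cost of waiting.** This step considers only good rounds. Let $e_t=\mu_t^*-\lambda_t\in[0,1]$. Rounds with $e_t\le\max\{2\Delta_t,2/T\}$ contribute at most $2Y+2$ to $\sum_te_t$. Every other round is *$\Delta$-late* for some power of two $\Delta\in[1/T,1/2]$, meaning that
$$\Delta_t<\Delta<e_t\le2\Delta .$$

Fix $\Delta$ and put $b_j=4Q\max\{1,3/(j\Delta)\}$. Let $t_1$ be the first $\Delta$-late round. Let $t_{j+1}$ be the first $\Delta$-late round at or after $t_j+b_j$. We prove by induction that, whenever $t_{j+1}$ exists,
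$$\max_{i\in V_{t_j}}\mathrm{UCB}_{t_{j+1}}(i)\le\lambda_{t_{j+1}}+\Delta/2.\tag{8}$$
The left side is at least $\mu^*_{t_j}>\lambda_{t_j}+\Delta$. So (8) implies
$$\lambda_{t_{j+1}}>\lambda_{t_j}+\Delta/2.\tag{9}$$

Assume (8) for all indices below $j$, and let $t=t_{j+1}$. For $m<j$, monotonicity of the confidence bounds gives
$$J_{t,t_m}\subseteq[\lambda_{t_m},\ \lambda_{t_{m+1}}+\Delta/2].$$
By (9), the intervals with odd $m<j$ are pairwise disjoint. Thus $\hat L_t\ge\max\{1,\lfloor j/2\rfloor\}\ge j/3$.

By Lemma A.4, every $i\in V_{t_j}$ has $W_t(i)>b_j/4$. If such an arm were active with $d_t(i)\ge\Delta$, it would be due. That would force $\Delta_t\ge\Delta$, although round $t$ is $\Delta$-late.

So each arm of $V_{t_j}$ is either eliminated or has width at most $\Delta/2$. Now (5) and (6) give (8), which completes the induction.

Let $n$ be the number of rounds $t_j$. By (9), $n\le1+2/\Delta\le3/\Delta$. Also $n\le T$. Every $\Delta$-late round lies in some interval $[t_j,t_j+b_j)$, which contains at most $5Q(1+3/(j\Delta))$ integers. The $\Delta$-late rounds therefore contribute at most
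$$2\Delta\sum_{j=1}^n5Q\Big(1+\frac3{j\Delta}\Big)\le30Q(2+\ln T)\le30Q\Lambda .$$
There are at most $\Lambda$ values of $\Delta$, so
$$\sum_{t\text{ good}}e_t\le2Y+2+30Q\Lambda^2=32Y+30\Lambda^2+2.\tag{10}$$

**Step 5: Conclusion.** In a good round,
$$\mu_t^*-\mu(i_t)\le e_t+\big(\lambda_t-\mathrm{LCB}_t(i_t)\big).$$
The bracket is zero when the leader is pulled. On heads it is at most $2\Delta_t$, by (5). On tails its conditional expectation is at most $\Delta_t$, because $r(u)(\lambda_t-\mathrm{LCB}_t(u))\le\Delta_t$ for every $u$.

The brackets thus total at most $\frac32\mathbb EY$ in expectation. Combining this with (7) and (10),
$$R_T^\pi\le34\,\mathbb EY+30\Lambda^2+3\le10^4\Lambda^4\Phi.\qquad∎$$

## Appendix D: Proofs of the Corollaries and Examples

Fix $W$ and $\Delta$, and let $F=\min\{W,LW\Delta,A(W,\Delta)\}$. There are at most $T/W$ blocks, so
$$F\le W,\qquad F\le LW\Delta,\qquad F\le T\Delta.\tag{11}$$

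**Corollary 5.4.** A maximal independent subset of $S_k$ dominates $S_k$, and each of its arms has price at most $4\Delta$. Hence $\Gamma_k\le4\alpha\Delta$ and $F\le4\alpha T/(W\Delta)$. Multiplying by inequalities from (11) gives
$$F^2\le4\alpha LT,\qquad F^3\le4\alpha T^2 .$$

A minimum dominating set of $G[V_{(k+1)W}]$ gives $\Gamma_k\le2\gamma$, so $F\le2\gamma T/(W\Delta^2)$. In the same way,
$$F^3\le2\gamma LT^2,\qquad F^4\le2\gamma T^3 .$$
Theorem 5.3 now gives the first claim.

For i.i.d. means, arm $i$ strictly beats all earlier arms with probability at most $1/i$. So $\mathbb EL(\mu)\le1+\ln K$. Apply the first claim conditionally on the graph and the means, and then use Jensen's inequality. ∎

**Corollary 5.5.** The means in $S_k$ span at most $3\Delta$, so $S_k$ splits into at most $1+3\Delta/\epsilon$ cliques. Taking one arm from each gives
$$A(W,\Delta)\le\frac{4T}{W\Delta}+\frac{12T}{W\epsilon}.$$
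Use $\min\{a,x+y\}\le\min\{a,x\}+\min\{a,y\}$ together with (11). This yields $F\le2\min\{\sqrt{LT},T^{2/3}\}+\sqrt{12T/\epsilon}$. ∎

**Cliques and stars.** The upper bounds follow from Corollary 5.4. For the lower bounds, let $f$ be the rate in the table, and note that $\sqrt{qT}\le f\le T$.

Let $\Delta$ be the largest power of two not exceeding $f/T$. Let $W$ be the largest power of two not exceeding $\frac14\max\{f,T/L\}$. Then $\max\{2,q\}\le W\le T/4$, and each of $W$, $LW\Delta$ and $T\Delta$ is $\Omega(f)$. It remains to bound $A(W,\Delta)$.

- For cliques, take $\mu\equiv1$. Every block meets all $q$ cliques, so $\Gamma_k\ge q\Delta$. Hence $A=\Omega(\min\{T\Delta,\,qT/(W\Delta)\})=\Omega(f)$.
- For stars, give the hubs mean $0$ and the leaves mean $1$. For $k\ge2$, the constant vector $y=\min\{\Delta,1/\lceil W/q\rceil\}$ is feasible in (1). So $\Gamma_k\ge\min\{W\Delta,q/2\}=\Omega(q)$. Hence $A=\Omega(\min\{T\Delta,\,qT/(W\Delta^2)\})=\Omega(f)$.

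**Band.** Each block splits into at most $1+W/h$ cliques, so $A\le4T/(W\Delta)+4T/(h\Delta)$. With (11), this gives $F\le2T^{2/3}+2T/\sqrt h\le4T/\sqrt h$.

For the lower bound, take $\mu\equiv1$, $W\in(T/4,T/2]$, and $\Delta$ within a factor two of $h^{-1/2}$. The constant vector $y=\Delta/(2h+1)$ is feasible for the first block. This gives $a_1=\Omega(T/\sqrt h)$, and $F\ge a_1$. ∎

## Appendix E: Proof of Theorem 5.6

The implication from (2) to (3) is immediate.

**(3) implies (1).** Suppose (1) fails. Since $D_\eta$ can only grow as $\eta$ decreases, there is an $\eta$ with $D_\eta(T)\ge\eta T$ for infinitely many $T$.

For a large such $T$, take $\mu\equiv1$, $\Delta=1$, and a power of two $W\in(\eta T/4,\eta T/2]$. All prices equal $1$ and $\Gamma_k\le W$, so $A=A(W,1)=\sum_k\Gamma_k$. The blocks include the first $T-2W\ge(1-\eta)T$ arms. The sum $x$ of their optimal covers fractionally dominates these arms and has total mass $A$.

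Let $\beta=\ln(2/\eta)$. Select each arm $u$ independently with probability $\min\{1,\beta x(u)\}$. Each target arm is left undominated with probability at most $e^{-\beta}$. Adding the undominated arms to the selection shows that
$$\eta T\le D_\eta(T)\le\beta A+\eta T/2 .$$
So $\Phi_3(\mu)\ge\min\{\eta T/4,\ \eta T/(2\beta)\}$. By Theorem 5.2, (3) fails.

**(1) implies (2).** The policy keeps a parameter $\eta$, initially the largest power of two not exceeding $1/\ln T$. It works in phases of $\lceil\eta T\rceil$ rounds. If $\eta$ ever reaches $1$, it pulls arm $1$ from then on.

Consider a phase that starts at round $t$. Let $S$ be the first $\lfloor(1-\eta)t\rfloor$ arms, and let $n=\lceil\eta^{-2}\ln(2/\eta^6)\rceil$. If $S$ is empty, the policy pulls arm $1$ throughout the phase. Otherwise it does the following, for as long as the phase lasts.

- **(a)** Repeat $n$ times. Run a fresh sweep with $H=[t]$ and $r\equiv1$, whose pending arms are those of $S$ not yet observed in this sweep. Stop when at most $\eta^2T/n$ arms are pending, and pull each of them once. If the phase exceeds $\eta^2T$ sweep steps in total, abort it, double $\eta$ and start a new phase.
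- **(b)** Estimate each arm of $S$ from its first $n$ observations in the phase. Keep the $\lceil\eta^5T\rceil$ arms with the largest estimates, or all of $S$ if it is smaller.
- **(c)** Apply Lemma A.3 to the kept arms. Pull the returned arm until the phase ends.

*Regret at one value of $\eta$.* Call an estimate inaccurate if its error exceeds $\eta$. By Lemma A.1, each estimate is inaccurate with probability at most $\eta^6$. By Markov's inequality, with probability at least $1-2\eta$, fewer than $\eta^5T$ estimates are inaccurate and the estimate of the best arm of $S$ is accurate.

On this event, either the best arm is kept, or an accurately estimated arm with at least as large an estimate is kept. So the probability that the phase returns an arm more than $3\eta$ below the best of $S$ is at most $3\eta$.

For large $T$, part (a) and Median Elimination together take $O(\eta^2T)$ rounds. The expected regret of a phase against the best arm of $S$ is therefore $O(\eta^2T)$. At most $1/\eta+1$ phases use this value of $\eta$.

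At any round $s$ of such a phase, $S$ contains the first $s-b$ arms, where $b=\lceil2\eta T\rceil+1$. With $\mu_s^*=0$ for $s\le0$, telescoping gives $\sum_{s\le T}(\mu_s^*-\mu_{s-b}^*)\le b$.

Thus, given that the value $\eta$ is reached, the rounds played with it contribute $O(\eta T)$ expected regret. The implied constant is absolute.

*Aborts are rare.* Fix a power of two $\eta_0\le1/2$, and let $n$ be the corresponding constant. Consider one sweep in a phase with parameter $\eta_0$. Let $D=D_{\eta_0}(t)$. By (1), $D=o(T)$ uniformly over $t\le T$.

Repeat the argument of Appendix B with $p^*$ uniform on a dominating set of size $D$. Three estimates change.

- We have $\mathbb E_s\langle p^*,g_s\rangle\ge1/(2D)$ at every step $s$.
- The inequality of arithmetic and geometric means gives $\sum_up^*(u)\ln w(u)\le\ln\sum_uw(u)-\ln D$. So $\ln K$ in (4) improves to $\ln(T/D)$.
- Every step but the last has $f_s\le\ln(|U_s|/|U_{s+1}|)$ and leaves more than $\eta_0^2T/n$ arms pending. So $\sum_sf_s\le1+\ln(n/\eta_0^2)$.

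The expected length of the sweep is therefore at most
$$3D\big(\ln(T/D)+1+\ln(n/\eta_0^2)\big)=o(T).$$
The number of sweeps run with parameter $\eta_0$ is bounded independently of $T$. By Markov's inequality, the probability that $\eta$ ever exceeds $\eta_0$ tends to zero, uniformly over the reward distributions.

Summing the contributions of all values of $\eta$ gives worst-case regret $O(\eta_0T)+o(T)$. Since $\eta_0$ was arbitrary, the regret is $o(T)$.

The policy consults the graph only through its sweeps. It is therefore informed in general, and blind on undirected graphs. ∎
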